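\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{A Single-Letter Formula for Erasure Simulation\\ with Correlated Quantum Erasure Channels}
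\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hastings' conjecture, now a theorem, says that independent quantum erasures of probability at least a half cannot be used to simulate a better erasure channel. We study the same question when the set of surviving carriers in a block has an arbitrary distribution $\mu$ and any number of independent blocks may be used. When the finite dimension of the carriers is unrestricted, we show that the supremum of the simulable transmission probabilities is a number $r(\mu)$ given by a semi-definite program on one block. Every transmission probability below $r(\mu)$ can be simulated exactly. Above $r(\mu)$, the simulation error is bounded away from zero, uniformly in the number of blocks and in all dimensions. We solve the program for erasures that are independent given a hidden variable, with every conditional erasure probability at least a half. For these channels with memory, and for carriers of any dimension, no code improves on the best single carrier. For other distributions, general codes approach transmission probability $\frac12$ while deterministic codes, which include stabilizer codes, stay arbitrarily close to $0$.
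\end{abstract}

\section{Introduction}

Losses in a physical architecture are often correlated. Photons sent in quick succession see the same state of a fluctuating link, and qubits stored in one device can be lost together. We model such situations by letting the set of surviving carriers have an arbitrary distribution.

\begin{definition}[Correlated erasure channel]
Let $\mu$ be a probability measure on $2^{[n]}$ and let $D\geq 2$. Let $\iota$ be the isometric channel induced by the inclusion of $\C^D$ in $\C^D\oplus\C\ket e$. The correlated erasure channel on $n$ carriers of dimension $D$ is
\begin{align}
\cE_{\mu,D}=\sum_{S\subseteq[n]}\mu_S\;\iota^{\otimes S}\otimes\ket e\bra e^{\otimes S^c}\tr_{S^c}.
\end{align}
The ordinary erasure channel on $\C^d$ with erasure probability $q$ is denoted by $\cE^{(d)}_q$. We call $1-q$ its transmission probability.
\end{definition}

We ask which ordinary erasure channels can be simulated with arbitrarily many uses of $\cE_{\mu,D}$. The number of erasure patterns grows exponentially with the number of uses, and many uses can be far better than one (Ex.~\ref{ex:grid}). Nevertheless, when $D$ may be chosen freely, the answer is given by a single-letter formula. This is our main result, Thm.~\ref{thm:main}. Its converse part holds for every $D$, and we use it in Thm.~\ref{thm:memory} to extend Hastings' conjecture to a class of channels with memory.

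Section~\ref{sec:history} reviews earlier work. In Section~\ref{sec:prelim}, we define the formula and state the main theorem. Its converse and direct parts are proved in Sections~\ref{sec:converse} and~\ref{sec:direct}. In Section~\ref{sec:eval}, we evaluate the formula and compare general codes with deterministic ones. Section~\ref{sec:conclusion} lists what remains open, and Section~\ref{sec:code} contains the proof of a coding lemma.

\section{Motivation and history}
\label{sec:history}

Hastings \cite{Hastings} conjectured that for $q\geq\frac12$ and $p<q$, no number of uses of $\cE_q$ can simulate $\cE_p$ with vanishing error. He proved this when $1/(1-q)$ is an integer. Alhejji \cite[Ch.~5]{Alhejji} related exact simulation to the optimal probabilities $\gamma_S$ of perfect heralded recovery from the sets $S$ of carriers. His main theorem on the problem \cite[Sec.~5.6]{Alhejji} confirms the conjecture for exact simulation with \emph{deterministic} codes, those for which every $\gamma_S$ is $0$ or $1$. Stabilizer codes are deterministic.

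The conjecture was proved in full by Ahmed and Smith \cite{AS} and, independently, by Alhejji, Lordi, Baraskar, Shlosberg and Knill \cite{ALBSK}. Both proofs attach orthogonal or nearly orthogonal vectors to disjoint sets of carriers and invoke the Lov\'asz number of Kneser graphs \cite{Lovasz}. The first work also bounds the simulation error from below. The second shows that $\sum_{S\in\cF}\gamma_S$ is at most the Lov\'asz number of the disjointness graph of any family $\cF$. Castro-Landolt, Ahmed and Smith \cite{CAS} then showed that for $\frac12\leq q<1$, the optimal entanglement fidelity for sending $\C^d$ through many uses of $\cE_q$ is $1-q+q/d$. These works do not determine what can be simulated with many uses of a general correlated erasure channel.

There is a combinatorial counterpart to our question. The sets from which a deterministic code recovers must intersect pairwise. With many uses, they form an independent set in a tensor power of the disjointness graph. The limiting independence ratio of tensor powers of a graph was introduced in \cite{BNR}, and T\'oth \cite{Toth} proved a single-letter formula for it, answering a question of Alon and Lubetzky \cite{AL}. Thm.~\ref{thm:main} plays the same role for general quantum codes.

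We borrow several ideas. The link between recovery and orthogonal vectors is from \cite{AS,ALBSK}. The converse uses Hoffman's eigenvalue bound, whose behavior under tensor products was exploited in \cite{ADFS}. Friedgut \cite{Friedgut} applied that bound to intersecting families with matrices that may have negative entries. Our codes use the dual-rail encoding \cite{CY} and single-excitation states, both of which also appear in \cite{AS}.

\section{Preliminaries}
\label{sec:prelim}

All Hilbert spaces are finite-dimensional. A \emph{simulation} with $k$ uses is a channel
\begin{align}
\label{eq:sim}
\cN=\cR\circ\cE_{\mu,D}^{\otimes k}\circ\cT
\end{align}
from $\C^d$ to $\C^d\oplus\C\ket e$, where $d\geq2$ and $\cT,\cR$ are arbitrary channels. Its \emph{error} relative to $\cE_{1-t}^{(d)}$ is $\frac12\|\cN-\cE^{(d)}_{1-t}\|_\diamond$, and it is \emph{exact} if the error is zero. The channel $\cE_{\mu,D}^{\otimes k}$ is itself a correlated erasure channel, with $nk$ carriers and measure $\mu^{\otimes k}$. Two of its surviving sets are disjoint if and only if they are disjoint in every block. We write $\E$ for the average over the surviving set.

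\begin{definition}[Admissible coupling]
Let $M$ be the diagonal matrix with entries $\mu_S$, $S\in\supp(\mu)$, and let $\kappa\in[0,1]$. A real symmetric matrix $\pi$ indexed by $\supp(\mu)$ is a \emph{$\kappa$-admissible coupling} for $\mu$ if
\begin{align}
&\pi(S,T)=0\quad\text{whenever } S\cap T\neq\emptyset, \label{eq:support}\\
&\textstyle\sum_T\pi(S,T)=\mu_S\quad\text{for all }S, \label{eq:marginal}\\
&-\kappa M\leq\pi\leq M. \label{eq:spectrum}
\end{align}
The last line refers to the positive semi-definite order. The entries of $\pi$ may be negative. If a $1$-admissible coupling exists, we let $\kappa(\mu)$ be the least $\kappa$ for which a $\kappa$-admissible coupling exists, and set
\begin{align}
r(\mu):=\frac{\kappa(\mu)}{1+\kappa(\mu)}.
\end{align}
Otherwise, we set $r(\mu):=1$.
\end{definition}

The least $\kappa$ exists by compactness. It is the value of a semi-definite program whose matrices have size $|\supp(\mu)|$.

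\begin{thm}
\label{thm:main}
Let $\mu$ be any probability measure on $2^{[n]}$, let $r=r(\mu)$, and let $t\in[0,1]$.
\begin{enumerate}
\item[(a)] If $t<r$, there is a carrier dimension $D$, depending only on $\mu$ and $t$, such that for every $d\geq2$ the channel $\cE^{(d)}_{1-t}$ is exactly simulable with finitely many uses of $\cE_{\mu,D}$.
\item[(b)] If $t>r$, then for all $D,d\geq2$ and all $k$, every simulation of $\cE^{(d)}_{1-t}$ with $k$ uses of $\cE_{\mu,D}$ has error at least
\begin{align}
\label{eq:error}
\max\Big\{\frac{3}{10}\,t\,(t-r),\;\; t-r-\frac{2}{\sqrt d}\Big\}.
\end{align}
\end{enumerate}
\end{thm}

The second bound in Eq.~\ref{eq:error} is asymptotically sharp. Two erasure channels are at distance equal to the difference of their erasure probabilities. So, by (a), the infimum of the error over $D$, $k$ and all simulations tends to $\max(t-r,0)$ as $d\to\infty$.

We need two elementary properties of admissible couplings.

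\begin{lem}
\label{lem:hoffman}
Let $\pi$ be a $\kappa$-admissible coupling for $\mu$.
\begin{enumerate}
\item If $\pi'$ is $\kappa$-admissible for $\mu'$, then $\pi\otimes\pi'$ is $\kappa$-admissible for $\mu\otimes\mu'$.
\item For vectors $f^S,g^S$ in a Hilbert space,
\begin{align}
\sum_{S,T}\pi(S,T)\ip{f^S}{f^T}&\geq(1+\kappa)\|\E f\|^2-\kappa\,\E\|f\|^2, \label{eq:hoffman}\\
\Big|\sum_{S,T}\pi(S,T)\ip{f^S}{g^T}\Big|^2&\leq\E\|f\|^2\;\E\|g\|^2. \label{eq:contraction}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
Let $A=M^{-1/2}\pi M^{-1/2}$. Eqs.~\ref{eq:marginal} and~\ref{eq:spectrum} say that $A$ fixes the unit vector $\sqrt\mu$ and has spectrum in $[-\kappa,1]$. This interval is closed under multiplication, and Eq.~\ref{eq:support} is preserved by tensor products. This proves the first claim. For the second, apply the inequalities $A\geq(1+\kappa)\sqrt\mu\sqrt\mu^{\,\mathsf T}-\kappa I$ and $\|A\|\leq1$ to the vectors $(\sqrt{\mu_S}f^S)_S$ and $(\sqrt{\mu_S}g^S)_S$.
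\end{proof}

\section{Proof of the converse statement}
\label{sec:converse}

Approximate no-cloning gives inequalities for each pair of disjoint sets. We cannot average such inequalities against $\pi^{\otimes k}$, because its entries can be negative and their absolute values can have an exponentially large sum. We use instead an identity that holds exactly for every encoder and decoder.

Let $\ket\Phi=d^{-1/2}\sum_i\ket i\ket i$ and let $\Pi=\sum_{i=1}^d\ket i\bra i$ be the projector onto the unflagged outputs. For a simulation $\cN$, define
\begin{align}
s=\tr\big(\Pi\,\cN(I/d)\big),\qquad F=\bra\Phi(\id\otimes\cN)(\ket\Phi\bra\Phi)\ket\Phi .
\end{align}
Define $\eta$ and $\zeta$ by $s=\eta+\zeta$ and $F=\eta+\zeta/d^2$. They can be thought of as the weights of perfect transmission and of unflagged depolarization. Since $F\leq s$, we have $\zeta\geq0$.

\begin{prop}
\label{prop:converse}
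If $r=r(\mu)<1$, then every simulation as in Eq.~\ref{eq:sim} satisfies
\begin{align}
\label{eq:tradeoff}
\eta(\eta-r)\leq\frac{\zeta}{d}.
\end{align}
\end{prop}

\begin{proof}
Let $\kappa=\kappa(\mu)$. By Lem.~\ref{lem:hoffman}, there is a $\kappa$-admissible coupling $\pi$ for $\mu^{\otimes k}$. Let $V$ be an isometric extension of $\cT$ and put $\psi_l=V\ket l/\sqrt d$, so that $\sum_l\|\psi_l\|^2=1$. Let $\cR_S$ be the channel on the carriers in $S$ obtained by feeding error flags to the other inputs of $\cR$, and let $\cR_S^*$ be its adjoint. Then
\begin{align}
\label{eq:moments}
\E\sum_l\ip{\psi_l}{\cR_S^*(\Pi)\psi_l}=s,\qquad
\E\sum_{i,j}\ip{\psi_i}{\cR_S^*(\ket i\bra j)\psi_j}=dF.
\end{align}
Let $X_{ij}=\ket i\bra j-\delta_{ij}\Pi/d$ and $G^S_{ij}=\cR_S^*(X_{ij})$, and define
\begin{align}
h^S_{ijl}=G^S_{ij}\psi_l,\qquad v^S_i=\sum_jh^S_{ijj}.
\end{align}
We regard $h^S$ and $v^S$ as arrays of vectors, with inner products summed over all indices. Let $U$ be the unitary map on arrays given by $(Uh)_{ijl}=h_{lji}$. If $S$ and $T$ are disjoint, then $G^S_{ij}$ and $G^T_{jl}$ commute. This includes the case $S=T=\emptyset$, where both are scalars. Since $(G^S_{ij})^*=G^S_{ji}$, we get
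\begin{align}
\label{eq:commute}
\ip{v^S}{v^T}=\sum_{i,j,l}\ip{\psi_i}{G^S_{ij}G^T_{jl}\psi_l}
=\sum_{i,j,l}\ip{G^T_{lj}\psi_i}{G^S_{ij}\psi_l}=\ip{Uh^T}{h^S}.
\end{align}

Next, we remove from $h^S$ the part determined by $v^S$. Put $c=d/(d^2-1)$ and
\begin{align}
\label{eq:split}
p^S_{ijl}=c\Big(\delta_{jl}v^S_i-\frac1d\delta_{ij}v^S_l\Big),\qquad z^S=h^S-p^S.
\end{align}
Using $\sum_iX_{ii}=0$, we find that $\sum_iz^S_{iil}=0$ and $\sum_jz^S_{ijj}=0$. The map $U$ exchanges these two conditions. Hence $z^S$ and $Uz^S$ are orthogonal to every array of the form $\delta_{jl}a_i+\delta_{ij}a'_l$. Direct expansion gives
\begin{align}
\|p^S\|^2=c\|v^S\|^2,\qquad\ip{Up^T}{p^S}=-\frac{\ip{v^T}{v^S}}{d^2-1}.
\end{align}
So, for disjoint $S$ and $T$, Eq.~\ref{eq:commute} becomes
\begin{align}
\ip{v^S}{v^T}+\frac{\ip{v^T}{v^S}}{d^2-1}=\ip{Uz^T}{z^S}.
\end{align}
We sum this identity against the symmetric matrix $\pi$ and use $1+\frac1{d^2-1}=cd$. Eqs.~\ref{eq:hoffman} and~\ref{eq:contraction} then give
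\begin{align}
\label{eq:key}
(1+\kappa)\|\E v\|^2-\kappa\,\E\|v\|^2\leq\frac{1}{cd}\,\E\|z\|^2.
\end{align}

It remains to estimate the three norms. By the Cauchy--Schwarz inequality and Eq.~\ref{eq:moments},
\begin{align}
\|\E v\|\geq\Big|\E\sum_i\ip{\psi_i}{v^S_i}\Big|=\Big|dF-\frac sd\Big|=\frac{|\eta|}{c}.
\end{align}
Let $W_S$ be an isometric extension of $\cR_S$ and put $\hat h^S_{ijl}=(X_{ij}\otimes I)W_S\psi_l$. Define $\hat v^S$ and $\hat z^S$ from $\hat h^S$ by the same linear formulas as before. Then $v^S=W_S^*\hat v^S$ and $z^S=W_S^*\hat z^S$ entry by entry, and $\|\hat h^S\|^2=c\|\hat v^S\|^2+\|\hat z^S\|^2$. From
\begin{align}
\sum_iX_{ji}X_{il}=\Big(d-\frac2d\Big)\ket j\bra l+\frac{\delta_{jl}}{d^2}\Pi
\end{align}
and Eq.~\ref{eq:moments}, we obtain $\E\|\hat h\|^2=s/c$ and
\begin{align}
\E\|v\|^2&\leq\E\|\hat v\|^2=(d^2-2)F+\frac{s}{d^2}=\frac{\eta}{c^2}+\frac{\zeta}{cd},\\
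\E\|z\|^2&\leq\E\|\hat z\|^2=\frac sc-\frac\eta c-\frac\zeta d=\Big(d-\frac2d\Big)\zeta.
\end{align}
Substitute these in Eq.~\ref{eq:key} and multiply by $c^2/(1+\kappa)$. Since $d-2/d\geq1$,
\begin{align}
\eta(\eta-r)\leq\frac{\zeta}{d^2-1}\cdot\frac{\kappa+d-2/d}{1+\kappa}\leq\frac{d-2/d}{d^2-1}\,\zeta\leq\frac\zeta d.
\end{align}
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(b)]
Let $\epsilon$ be the error. Apply both channels to half of $\ket\Phi$ and test the outputs with the projectors $\ket\Phi\bra\Phi$ and $I\otimes\Pi-\ket\Phi\bra\Phi$. This shows that $\epsilon\geq t-F$ and $\epsilon\geq s-F$. With $x=4\epsilon/3$, it follows that
\begin{align}
\zeta=\frac{d^2(s-F)}{d^2-1}\leq x,\qquad\eta=F-\frac{s-F}{d^2-1}\geq t-x.
\end{align}
If $x\geq t-r$, the first bound holds. Otherwise $\eta\geq t-x>r$, and Eq.~\ref{eq:tradeoff} gives
\begin{align}
t(t-r)-2x\leq(t-x)(t-x-r)\leq x/2.
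\end{align}
Therefore $\epsilon\geq\frac3{10}t(t-r)$.

For the second bound, if $\eta>r$, then $\zeta=s-\eta\leq1$ and so $(\eta-r)^2\leq1/d$. In all cases $\eta\leq r+d^{-1/2}$. Hence $F=(1-d^{-2})\eta+s/d^2\leq r+2/\sqrt d$, and we use $\epsilon\geq t-F$.
\end{proof}

\section{Proof of the direct statement}
\label{sec:direct}

We proceed in three steps. We first turn the absence of an admissible coupling on one block into a system of vectors on many blocks. We then turn the vectors into a code for a qubit. Finally, we enlarge the encoded dimension.

\subsection{From one block to many}

\begin{prop}
\label{prop:vectors}
Let $\kappa\in[0,1]$ and suppose that $\mu$ has no $\kappa$-admissible coupling. Then there is $\kappa'>\kappa$ with the following property. For each $k$, there are a family $\cF_k$ of nonempty sets of the $nk$ carriers and real unit vectors $x_0$ and $(x_S)_{S\in\cF_k}$ such that
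\begin{align}
\ip{x_S}{x_T}=0\ \text{ if }S\cap T=\emptyset,\qquad\ip{x_0}{x_S}^2>\frac{\kappa'}{1+\kappa'},
\end{align}
and $\mu^{\otimes k}(\cF_k)\to1$ as $k\to\infty$.
\end{prop}

\begin{proof}
The symmetric matrices satisfying Eqs.~\ref{eq:marginal} and~\ref{eq:spectrum} form a compact convex set $\mathcal K$, which contains $\mu\mu^{\mathsf T}$. By assumption, it does not meet the linear subspace defined by Eq.~\ref{eq:support}. A separating hyperplane gives a symmetric matrix $H$ such that $H(S,T)=0$ for disjoint $S,T$ and $\tr(H\pi)>0$ for all $\pi\in\mathcal K$.

Put $y_S=(H\mu)_S-\frac12\mu^{\mathsf T}H\mu$ and $C(S,T)=H(S,T)-y_S-y_T$. Then $C\mu=0$. Write $M^{1/2}CM^{1/2}=B_+-B_-$ in terms of its positive and negative parts, and let $J_\pm$ project onto their supports. Both projectors annihilate $\sqrt\mu$, so
\begin{align}
\pi_*=\mu\mu^{\mathsf T}+M^{1/2}(J_--\kappa J_+)M^{1/2}\in\mathcal K .
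\end{align}
Define the positive semi-definite matrices $P=M^{-1/2}B_+M^{-1/2}$ and $Q=M^{-1/2}B_-M^{-1/2}$, and let $\Delta(S,T)=y_S+y_T-Q(S,T)$. Then $H=P+\Delta$ and
\begin{align}
\label{eq:gap}
0<\tr(H\pi_*)=2\,\E y-\tr B_--\kappa\tr B_+=\E\big[\Delta(S,S)-\kappa P(S,S)\big].
\end{align}
Choose $\kappa'>\kappa$ so that the right-hand side stays positive when $\kappa$ is replaced by $\kappa'$.

Now let $S=(S_1,\ldots,S_k)$ and $T=(T_1,\ldots,T_k)$ range over $\supp(\mu)^k$. Extend $y$, $P$, $Q$ and $\Delta$ by averaging over the blocks. For example, $P_k(S,T)=\frac1k\sum_iP(S_i,T_i)$. The matrices $P_k$ and $Q_k$ are positive semi-definite, and $P_k=-\Delta_k$ on disjoint pairs. Let
\begin{align}
\cF_k=\{S\;|\;\Delta_k(S,S)>\kappa'P_k(S,S)\}.
\end{align}
By the law of large numbers, $\mu^{\otimes k}(\cF_k)\to1$.

Since $Q_k\geq0$, for $S,T\in\cF_k$ we have $\Delta_k(S,T)\geq\frac12(\Delta_k(S,S)+\Delta_k(T,T))>0$. Thus we may define
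\begin{align}
N(S,T):=\frac{P_k(S,T)}{\Delta_k(S,T)}=\int_0^\infty e^{-uy_k(S)}\,e^{-uy_k(T)}\,e^{uQ_k(S,T)}\,P_k(S,T)\,du .
\end{align}
The entrywise exponential of a positive semi-definite matrix is positive semi-definite by the Schur product theorem. By the same theorem, so is the integrand. Hence $N$ is the Gram matrix of some real vectors $(\nu_S)_{S\in\cF_k}$. We have $N(S,T)=-1$ for disjoint $S,T$, and $0\leq N(S,S)<1/\kappa'$. In particular, the empty set is not in $\cF_k$. The vectors
\begin{align}
x_0=1\oplus0,\qquad x_S=\frac{1\oplus\nu_S}{\sqrt{1+N(S,S)}}
\end{align}
have the required properties.
\end{proof}

\subsection{Encoding}

The next lemma is proved in Section~\ref{sec:code}.

\begin{lem}
\label{lem:code}
Let $\cF$ be a family of nonempty subsets of a finite set of carriers. Let $x_0$ and $(x_S)_{S\in\cF}$ be real unit vectors with $\ip{x_S}{x_T}=0$ for disjoint $S,T$. For each $\epsilon>0$, there are an isometric encoding $\mathcal V$ of a qubit into carriers of some finite dimension $D$ and, for each $S\in\cF$, a completely positive trace non-increasing map $\cR_S$ such that
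\begin{align}
\cR_S\circ\tr_{S^c}\circ\,\mathcal V=\gamma_S\,\id,\qquad\gamma_S\geq\ip{x_0}{x_S}^2-\epsilon.
\end{align}
\end{lem}

\begin{cor}
\label{cor:qubit}
If $\kappa\in[0,1]$ and $\mu$ has no $\kappa$-admissible coupling, then for some $D$ and $k$, the channel $\cE_{\mu,D}^{\otimes k}$ exactly simulates a qubit erasure channel with transmission probability greater than $\kappa/(1+\kappa)$.
\end{cor}

\begin{proof}
Apply Lem.~\ref{lem:code} to the vectors of Prop.~\ref{prop:vectors}. The decoder reads $S$ from the error flags and applies $\cR_S$. It outputs $\ket e$ if this fails or if $S\notin\cF_k$. The result is an erasure channel with transmission probability at least $\mu^{\otimes k}(\cF_k)\big(\frac{\kappa'}{1+\kappa'}-\epsilon\big)$. Take $k$ large and $\epsilon$ small.
\end{proof}

\subsection{Enlarging the encoded dimension}

\begin{lem}
\label{lem:W}
If $0\leq t<t'\leq1$ and $d\geq2$, then $\cE^{(d)}_{1-t}$ is exactly simulable with finitely many uses of $\cE^{(2)}_{1-t'}$.
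\end{lem}

\begin{proof}
Take $d$ groups of $L$ qubits. Encode $\ket i$ as the uniform superposition of the $L$ strings that have a single $1$, located in group $i$. Suppose that $L_i$ qubits of group $i$ survive, and let $L_*=\min_iL_i$. If $L_*=0$, output the flag. Otherwise, let $\ket{W_i}$ be the analogous normalized superposition on the surviving qubits, and apply the contraction $\sum_i\sqrt{L_*/L_i}\,\ket i\bra{W_i}$, with a flag on failure. It sends the encoding of $\ket i$ to $\sqrt{L_*/L}\,\ket i\otimes\ket{0\cdots0}$, where the second factor consists of the erased qubits. So we obtain an erasure channel with transmission probability $\E L_*/L$, which tends to $t'$ as $L\to\infty$. Further erasure by the decoder lowers it to $t$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(a)]
If $r<1$, then $\kappa=t/(1-t)$ is less than $\kappa(\mu)$, and the claim follows from Cor.~\ref{cor:qubit} and Lem.~\ref{lem:W}.

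If $r=1$, apply these two results with $\kappa=1$. They give $D$ and $t_0>\frac12$ such that $\cE_{\mu,D}$ exactly simulates $\cE_{1-t_0}^{(d')}$ for every $d'$. For every $j$ and $d$, there is an encoding of $\C^d$ into $2j-1$ finite-dimensional shares such that any $j$ of them allow perfect recovery \cite{CGL}. Send each share through its own simulated erasure channel, and output the flag if fewer than $j$ arrive. The transmission probability tends to $1$ as $j\to\infty$, and it can be lowered to $t$.
\end{proof}

\section{Consequences of the formula}
\label{sec:eval}

\subsection{Hastings' conjecture for channels with memory}

We say that $\mu$ is \emph{conditionally independent} if it is a finite mixture of product measures,
\begin{align}
\label{eq:mixture}
\mu_S=\sum_hw_h\prod_{i\in S}\lambda_{h,i}\prod_{i\notin S}(1-\lambda_{h,i}),\qquad w_h>0,\quad\sum_hw_h=1.
\end{align}
For example, $h$ may be the trajectory of a hidden Markov chain that describes the state of a link.

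\begin{thm}
\label{thm:memory}
Suppose that $\mu$ is as in Eq.~\ref{eq:mixture} and that $\lambda_{h,i}\leq\frac12$ for all $h$ and $i$. Then
\begin{align}
r(\mu)=\max_{i\in[n]}\Pr(i\in S).
\end{align}
Moreover, in this case Thm.~\ref{thm:main}(a) holds for every $D\geq2$.
\end{thm}

\begin{proof}
Let $r_0=\max_i\sum_hw_h\lambda_{h,i}$. Sending a qubit in the best carrier simulates $\cE^{(2)}_{1-r_0}$ exactly. So $r(\mu)\geq r_0$ by Thm.~\ref{thm:main}(b), and Lem.~\ref{lem:W} achieves every $t<r_0$ for every $D\geq2$. It remains to construct a $\kappa$-admissible coupling for $\kappa=r_0/(1-r_0)\leq1$.

Let $\pi_{hh'}$ be the law of the disjoint pair $(S,T)$ obtained by independently placing each $i$ in $S$ with probability $\lambda_{h,i}$, in $T$ with probability $\lambda_{h',i}$, and in neither otherwise. Set
\begin{align}
\pi=(1+\kappa)\sum_{h,h'}w_hw_{h'}\pi_{hh'}-\kappa\sum_hw_h\pi_{hh}.
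\end{align}
This matrix is symmetric and satisfies Eqs.~\ref{eq:support} and~\ref{eq:marginal}.

To verify Eq.~\ref{eq:spectrum}, let $f$ be a real function of $S$. For each $h$, expand it in the orthonormal basis of the $h$th product measure,
\begin{align}
\chi_{h,\alpha}(S)=\prod_{i\in\alpha}\frac{1_{i\in S}-\lambda_{h,i}}{\sqrt{\lambda_{h,i}(1-\lambda_{h,i})}},\qquad\alpha\subseteq[n],
\end{align}
with coefficients $f_{h,\alpha}$. If $\lambda_{h,i}=0$ for some $i\in\alpha$, we omit that basis function and set $f_{h,\alpha}=0$. Then $\E f^2=\sum_\alpha Z_\alpha$, where $Z_\alpha=\sum_hw_hf_{h,\alpha}^2$. Put $a_{h,\alpha}=\prod_{i\in\alpha}\sqrt{\lambda_{h,i}/(1-\lambda_{h,i})}\leq1$. Under $\pi_{hh'}$, the mean of $\chi_{h,\alpha}(S)\chi_{h',\beta}(T)$ is $\delta_{\alpha\beta}(-1)^{|\alpha|}a_{h,\alpha}a_{h',\alpha}$. Therefore $f^{\mathsf T}\pi f=\sum_\alpha(-1)^{|\alpha|}Y_\alpha$, where
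\begin{align}
Y_\alpha=(1+\kappa)\Big(\sum_hw_ha_{h,\alpha}f_{h,\alpha}\Big)^2-\kappa\sum_hw_ha_{h,\alpha}^2f_{h,\alpha}^2.
\end{align}
By convexity of the square and $a_{h,\alpha}\leq1$, we have $-\kappa Z_\alpha\leq Y_\alpha\leq Z_\alpha$. If $|\alpha|$ is odd, pick $i\in\alpha$. Then $a_{h,\alpha}^2/(1+a_{h,\alpha}^2)\leq\lambda_{h,i}$, and the Cauchy--Schwarz inequality gives
\begin{align}
\Big(\sum_hw_ha_{h,\alpha}f_{h,\alpha}\Big)^2\leq r_0\sum_hw_h(1+a_{h,\alpha}^2)f_{h,\alpha}^2.
\end{align}
As $(1+\kappa)r_0=\kappa$, this yields $Y_\alpha\leq\kappa Z_\alpha$. So $(-1)^{|\alpha|}Y_\alpha\in[-\kappa Z_\alpha,Z_\alpha]$ for every $\alpha$. Summing over $\alpha$ proves Eq.~\ref{eq:spectrum}.
\end{proof}

The case of one carrier and one value of $h$ is Hastings' conjecture, and it contains the theorem on deterministic codes in \cite{Alhejji}. For a stationary hidden Markov link that erases with probability at least $\frac12$ in every state, the theorem says that no code of any length simulates an erasure channel better than the \emph{average} one. Degrading from a memoryless channel and applying \cite{AS,ALBSK} would give only the transmission probability of the best state.

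\subsection{A dichotomy and the absence of activation}

\begin{cor}
If there is a pair of almost surely disjoint random sets that each have law $\mu$, then $r(\mu)\leq\frac12$. Otherwise, $r(\mu)=1$. For all $\mu$ and $\mu'$, it holds that $r(\mu\otimes\mu')=\max(r(\mu),r(\mu'))$.
\end{cor}

\begin{proof}
The symmetrized law of such a pair is $1$-admissible by the Cauchy--Schwarz inequality. Conversely, let $\pi$ be $1$-admissible. For $\cF\subseteq\supp(\mu)$, let $\cF'$ consist of the sets in $\supp(\mu)$ that are disjoint from some member of $\cF$. By Eq.~\ref{eq:contraction},
\begin{align}
\mu(\cF)=\sum_{S\in\cF,\,T\in\cF'}\pi(S,T)\leq\sqrt{\mu(\cF)\mu(\cF')}.
\end{align}
Hence $\mu(\cF)\leq\mu(\cF')$ for every $\cF$, and the weighted form of Hall's marriage theorem supplies the pair.

Lem.~\ref{lem:hoffman} gives $r(\mu\otimes\mu')\leq\max(r(\mu),r(\mu'))$. For the reverse inequality, sum a $\kappa$-admissible coupling for $\mu\otimes\mu'$ over the two indices belonging to one factor. The result is $\kappa$-admissible for the other factor.
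\end{proof}

\subsection{Examples}

The first example shows that a single use can fall far short of $r(\mu)$.

\begin{example}
\label{ex:grid}
Arrange the carriers in $2$ rows and $m\geq2$ columns, and let $0<\delta<1$. With probability $\delta$, a uniformly random row survives. Otherwise, a uniformly random column survives. The recovery probabilities of the members of a partition sum to at most $1$ \cite{Alhejji,ALBSK}. So an exact simulation with one use has transmission probability at most $\delta/2+(1-\delta)/m$, which can be arbitrarily small.

On the other hand, $r(\mu)=\frac12$. Pairing each row with the other row and each column with a random other column gives a $1$-admissible coupling. Since rows meet columns, every admissible coupling pairs the rows in this way. The function equal to $\pm1$ on the two rows and $0$ on the columns then forces $\kappa=1$.
\end{example}

Next, we compare with deterministic codes. Suppose that $\mu$ is uniform on a family $(S_u)_{u\in\Gamma}$ whose disjointness graph is a Cayley graph of an Abelian group $\Gamma$. The surviving sets for $k$ uses are indexed by $\Gamma^k$, and each coset of the diagonal subgroup carries a copy of that graph. The sets from which a deterministic code recovers intersect pairwise \cite[Sec.~5.6]{Alhejji}, so they form an independent set in each copy. Hence, for every $k$ and $D$, an exact simulation with a deterministic code has transmission probability at most the independence ratio of the graph.

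\begin{example}
Let $S_u=\{u,u+1\}$ for $u\in\mathbb Z_5$, a family highlighted in \cite{ALBSK}. Its disjointness graph is a pentagon, so deterministic codes achieve at most $\frac25$. Eq.~\ref{eq:marginal} forces equal weights on the edges of an odd cycle. Thus $\kappa(\mu)=\cos(\pi/5)$ and $r(\mu)=1/\sqrt5$.
\end{example}

\begin{prop}
For every $\epsilon>0$, there is a measure $\mu$ with $\frac12-\epsilon\leq r(\mu)\leq\frac12$ for which exact simulations with deterministic codes have transmission probability at most $\epsilon$, for all $k$ and $D$.
\end{prop}

\begin{proof}
Fix $\delta\in(0,\frac14)$. For large $m$, choose an even $j$ with $(1-2\delta)m<j<(1-\delta)m$, and join two points of $\mathbb Z_2^m$ if their Hamming distance is $j$. The forbidden distance theorem of Frankl and R\"odl \cite{FR} says that a subset of $\mathbb Z_2^m$ avoiding an even distance in $(\delta m,(1-\delta)m)$ has at most $(2-c_\delta)^m$ elements, where $c_\delta>0$. So the independence ratio of this graph tends to $0$ as $m\to\infty$.

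Take as carriers the sets of one or two vertices that are not edges, and let $S_u$ consist of the carriers that contain $u$. Then $S_u\cap S_v=\emptyset$ exactly when $u$ and $v$ are adjacent. Let $\mu$ be uniform on these sets. A uniformly random ordered edge shows that $r(\mu)\leq\frac12$. The functions $f_i(u)=(-1)^{u_i}$ satisfy $\frac1m\sum_if_i(u)f_i(v)=1-2j/m$ on every edge. The entries of a $\kappa$-admissible coupling sum to $1$, so Eq.~\ref{eq:spectrum} gives $\kappa\geq2j/m-1>1-4\delta$. Take $\delta$ small and then $m$ large.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

We have determined the threshold for erasure simulation with many uses of any correlated erasure channel on carriers of unrestricted finite dimension. For the channels of Thm.~\ref{thm:memory}, we have determined it for every carrier dimension. We leave three questions open.
\begin{enumerate}
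\item (\textbf{Small carriers}) The dimension $D$ in Thm.~\ref{thm:main}(a) depends on $\mu$ and $t$. For a prescribed $D$ and a general $\mu$, we have only shown that $r(\mu)$ is an upper bound. What is the threshold for qubit carriers?
\item (\textbf{The endpoint}) For which $\mu$ with $r(\mu)<1$ can the transmission probability $r(\mu)$ itself be simulated exactly?
\item (\textbf{The exact error}) Eq.~\ref{eq:error} is sharp as $d\to\infty$. For fixed $d$, the optimal fidelity is known for independent erasures \cite{CAS}, where it improves on Eq.~\ref{eq:tradeoff} when $s=1$. Does the optimal error for fixed $d$ depend on $\mu$ only through $r(\mu)$?
\end{enumerate}

\section{Proof of the coding lemma}
\label{sec:code}

In this section, we prove Lem.~\ref{lem:code}. The construction rests on a standard fact about Gaussian graphical models \cite{Lauritzen}: the conditional law of one coordinate depends only on the coordinates joined to it by nonzero entries of the inverse covariance matrix. This remains exactly true when the density is restricted to a finite product grid.

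\begin{proof}[Proof of Lem.~\ref{lem:code}]
Let $b_S=\ip{x_0}{x_S}$. We may assume that $b\neq0$. For $\delta\in(0,1)$, define a matrix indexed by $\cF$ by
\begin{align}
K_{ST}=(1-\delta)\ip{x_S}{x_T}+\delta\,1_{S=T}.
\end{align}
It is positive definite, has unit diagonal, and vanishes on disjoint pairs. Since $x_0$ is a unit vector, $K\geq(1-\delta)bb^{\mathsf T}$, and so $b^{\mathsf T}K^{-1}b\leq1/(1-\delta)$.

For $L\in\mathbb N$, let $\Lambda=\{j/L\;|\;j\in\mathbb Z,\ |j|\leq L^2\}$. Let $p$ be the probability measure on $\Lambda^\cF$ proportional to $\exp(-w^{\mathsf T}Kw/2)$. By symmetry, $b\cdot w$ has mean zero under $p$. Denote its variance by $\tau^2>0$.

For every $T\in\cF$, give each carrier in $T$ a register with basis $\Lambda\times\Lambda$. For $w,\tilde w\in\Lambda^\cF$, let $\ket{w,\tilde w}$ be the basis state in which all the registers assigned to $T$ contain $(w_T,\tilde w_T)$. These states are orthonormal because every $T$ is nonempty. Pad the carriers to a common dimension $D$, and define
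\begin{align}
V\ket0&=\frac1\tau\sum_{w,\tilde w}(b\cdot w)\sqrt{p(w)p(\tilde w)}\,\ket{w,\tilde w},\\
V\ket1&=\frac1\tau\sum_{w,\tilde w}(b\cdot\tilde w)\sqrt{p(w)p(\tilde w)}\,\ket{w,\tilde w}.
\end{align}
These two vectors are orthonormal, so $V$ is an isometry.

Fix $S\in\cF$ and write $w=(w_S,w')$. Then $p(w)=p'(w')\,p_\theta(w_S)$, where $p'$ is the marginal of $w'$ and
\begin{align}
\theta=-\sum_{T\neq S}K_{ST}w_T,\qquad p_\theta(u)\propto e^{-(u-\theta)^2/2}\quad(u\in\Lambda).
\end{align}
Let $m_\theta$ and $\sigma_\theta^2>0$ be the mean and variance of $p_\theta$, and define the orthonormal vectors
\begin{align}
\ket{g_\theta}=\sum_u\sqrt{p_\theta(u)}\ket u,\qquad
\ket{f_\theta}=\sum_u\frac{u-m_\theta}{\sigma_\theta}\sqrt{p_\theta(u)}\ket u .
\end{align}
For fixed $w'$, there is a scalar $\beta(w')$ such that
\begin{align}
\label{eq:fiber}
\sum_{w_S}(b\cdot w)\sqrt{p_\theta(w_S)}\ket{w_S}=b_S\sigma_\theta\ket{f_\theta}+\beta(w')\ket{g_\theta}.
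\end{align}

The carriers in $S$ hold every copy of $(w_S,\tilde w_S)$. They also hold at least one copy of $(w_T,\tilde w_T)$ for each $T$ with $K_{ST}\neq0$. Therefore the decoder can undo the copying of $(w_S,\tilde w_S)$ and then act on this pair with any contraction controlled by $\theta$ and by its counterpart $\tilde\theta$ for $\tilde w$. It applies
\begin{align}
\min(\sigma_\theta,\sigma_{\tilde\theta})\Big(\frac1{\sigma_\theta}\ket0\bra{f_\theta}\bra{g_{\tilde\theta}}+\frac1{\sigma_{\tilde\theta}}\ket1\bra{g_\theta}\bra{f_{\tilde\theta}}\Big),
\end{align}
which is a contraction because its two rows are orthogonal and have norm at most $1$. By Eq.~\ref{eq:fiber}, for both $a=0$ and $a=1$ this sends $V\ket a$ to
\begin{align}
\ket a\otimes\frac{b_S}{\tau}\sum_{w',\tilde w'}\min(\sigma_\theta,\sigma_{\tilde\theta})\sqrt{p'(w')p'(\tilde w')}\,\ket{w',\tilde w'}.
\end{align}
The second factor does not depend on $a$. Discarding the remaining registers in $S$ therefore gives a map $\cR_S$ of the required form, with
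\begin{align}
\gamma_S=\frac{b_S^2}{\tau^2}\;\E_{p\otimes p}\min(\sigma_\theta^2,\sigma_{\tilde\theta}^2).
\end{align}

Finally, let $L\to\infty$. By convergence of Riemann sums, the covariance matrix of $p$ tends to $K^{-1}$, and $\sigma_\theta^2\to1$ uniformly for $\theta$ in bounded sets. In particular, $\tau^2\to b^{\mathsf T}K^{-1}b$ and the second moment of $\theta$ stays bounded. Chebyshev's inequality then gives $\liminf\E_{p\otimes p}\min(\sigma_\theta^2,\sigma_{\tilde\theta}^2)\geq1$. Hence $\liminf\gamma_S\geq(1-\delta)b_S^2$ for each of the finitely many $S\in\cF$. Choosing $\delta<\epsilon$ and $L$ large completes the proof.
\end{proof}

\end{document}
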